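\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rb}{\overline r}

\begin{document}

\title[Deviations of the averaged R\'ev\'esz estimator]{Large and moderate deviation principles for the averaged R\'ev\'esz estimator of a regression function: counterexamples and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Y. Slaoui [arXiv:1304.7678] stated a large and a moderate deviation principle for the averaged stochastic approximation estimator of a regression function. We show that neither can be proved at full strength: both are false when the regressor and the response are independent standard normal variables. We then give short, self-contained proofs of corrected statements. The moderate deviation principle holds, with the announced rate function and for all the announced stepsizes, bandwidths and weights, under one more tail condition. This condition is automatic for bounded responses, and it is necessary in a class of symmetric models. The large deviation principle holds for bounded responses under a support condition, but with a different rate function. For the variance-minimizing weights, that function is a multiple of the convex envelope of the Nadaraya--Watson rate function.
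\end{abstract}

\maketitle

\section{Introduction}

Consider an i.i.d.\ sample $(X_k,Y_k)_{k\ge1}$ of a pair $(X,Y)$ with density $g$ on $\R^2$. Write $f$ for the density of $X$, fix a point $x$ with $f(x)>0$, and put $r(x)=\E[Y\mid X=x]$. Given a kernel $K$, bandwidths $(h_n)$, stepsizes $(\gamma_n)$ and a number $r_0(x)$, the recursion
\begin{equation}\label{eq:algo}
r_n(x)=r_{n-1}(x)+\frac{\gamma_n}{h_n}K\Big(\frac{x-X_n}{h_n}\Big)\big(Y_n-r_{n-1}(x)\big)
\end{equation}
estimates $r(x)$. It goes back to P. R\'ev\'esz \cite{Rev77}. A. Mokkadem et al.\ \cite{Mok09} proposed to average it with positive weights $(q_n)$,
\begin{equation}\label{eq:aver}
\rb_n(x)=\frac1{Q_n}\sum_{k=1}^nq_kr_k(x),\qquad Q_n=\sum_{k=1}^nq_k,
\end{equation}
and found the weak and strong convergence rates of $\rb_n(x)$.

The deviations of the Nadaraya--Watson estimator were studied by D. Louani \cite{Lou99} and by A. Mokkadem et al.\ \cite{Mok08}, who also treat its semi-recursive version. For \eqref{eq:aver}, the only earlier work we know is that of Y. Slaoui \cite{Sla13}; we refer throughout to its 2013 arXiv text.

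We say that real random variables $(Z_n)$ satisfy a large deviation principle (LDP) with speed $\nu_n\to\infty$ and good rate function $I:\R\to[0,\infty]$ when the level sets of $I$ are compact and, for all open $O$ and closed $F$,
\[
\liminf_n\nu_n^{-1}\log\PP[Z_n\in O]\ge-\inf_OI,\qquad
\limsup_n\nu_n^{-1}\log\PP[Z_n\in F]\le-\inf_FI.
\]
An LDP for $(v_nZ_n)$, where $v_n\to\infty$, is called a moderate deviation principle (MDP).

Suppose that $(h_n)$ and $(q_n)$ vary regularly with exponents $-a$ and $-q$, and set
\[
H(p,t)=\int_{\R^2}\big(e^{pK(z)(y-r(x)-t)}-1\big)g(x,y)\,dz\,dy .
\]
Theorem 2.1 of \cite{Sla13} asserts, under Assumptions (L1)--(L4) below, an LDP for $\rb_n(x)-r(x)$ with speed $nh_n$ and good rate function
\begin{equation}\label{eq:oldI}
\begin{split}
I_{a,q,x}(t)&=\sup_{u\in\R}\{ut-\psi(u)\},\\
\psi(u)&=(1-q)\int_0^1s^{-a}H\big(us^{a-q}/f(x),0\big)\,ds .
\end{split}
\end{equation}
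Theorem 2.2 of \cite{Sla13} (the second theorem, if propositions are not counted) asserts, under (M1)--(M5), an LDP for $v_n(\rb_n(x)-r(x))$ with speed $nh_n/v_n^2$ and rate function
\begin{equation}\label{eq:J}
J_{a,q,x}(t)=\frac{1+a-2q}{(1-q)^2}\,\frac{f(x)}{\operatorname{Var}[Y\mid X=x]\int K^2}\,\frac{t^2}2 .
\end{equation}

\emph{Both assertions are false as stated} (Example~\ref{ex:gauss}), so we cannot prove them at full strength. The argument of \cite{Sla13} replaces $\rb_n(x)$ by a sum of independent variables and discards the remainders because they are almost surely small. To transfer an LDP, they would have to be small outside events of superexponentially small probability, and they are not. If $Y_1$ is large and the next regressors miss the window of the kernel, then \eqref{eq:algo} stays at a large value, which \eqref{eq:aver} counts many times.

Our first aim is to find the correct LDP for bounded responses (Theorem~\ref{th:LDP}). Let $D$ be the smallest closed interval carrying the law of $Y-r(x)$ given $X=x$, and put
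\[
L(t)=-\inf_{p\in\R}H(p,t),\qquad L^*(\theta)=\sup_{t\in D}\{\theta t-L(t)\}.
\]
The function $L$ governs the large deviations of the Nadaraya--Watson estimator \cite{Lou99,Mok08}. The rate function of $\rb_n(x)-r(x)$ is
\begin{equation}\label{eq:I}
I(t)=\sup_{u\in\R}\{ut-\Lambda(u)\},\qquad
\Lambda(u)=\int_0^1s^{-a}L^*\big((1-q)s^{a-q}u\big)\,ds .
\end{equation}
For $q=a$, the choice that minimizes the asymptotic variance, $I$ is $1/(1-a)$ times the closed convex envelope of $L$ on $D$.

Our second aim is to recover the MDP with the rate function \eqref{eq:J} (Theorem~\ref{th:MDP}). We add a single tail condition, which holds for every bounded response and is necessary in a class of symmetric models. For $q=a$, the first factor in \eqref{eq:J} equals $1/(1-a)$, against $1$ for the Nadaraya--Watson estimator and $1+a$ for the semi-recursive one \cite{Mok08}. The comparison of the three estimators made in \cite{Sla13} on the moderate scale is therefore valid under our condition.

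The proofs use no auxiliary algorithm and none of the estimates of \cite{Mok09,Sla13}. Both rest on summing by parts the increments of a function of $r_k(x)$: an arbitrary smooth function for the LDP, and the square for the MDP. The other tools are classical. They are test functions in the manner of M. D. Donsker and S. R. S. Varadhan \cite{DV75}, Cram\'er's change of measure, the deterministic weights of B. T. Polyak and A. B. Juditsky \cite{PJ92}, and a supermartingale bound of the type of D. A. Freedman \cite{Fre75}.

Some features of the results have precedents. A. Budhiraja and P. Zoubouloglou \cite{BZ22} obtain the integral of a local cost as rate function for small noise diffusions over long times; their lower bound, like ours, holds the process near a succession of points. S. Khodadadian and M. Zubeldia \cite{KZ25} show that multiplicative noise can give heavy tails to averaged algorithms. Our tail condition has the form of the one given for i.i.d.\ sums by P. Eichelsbacher and M. L\"owe \cite{EL03}, at a different truncation level.

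\section{Assumptions and main results}

The parameters are taken in the following class, due to J. Galambos and E. Seneta \cite{Ga73}.

\begin{definition}
A positive sequence $(c_n)$ belongs to $\mathcal{GS}(\kappa)$ when $n(1-c_{n-1}/c_n)\to\kappa$.
\end{definition}

Such a sequence varies regularly with exponent $\kappa$ and satisfies $c_n/c_{n-1}=1+O(1/n)$. It is eventually increasing if $\kappa>0$, and $\sum_{k\le n}c_k\sim nc_n/(1+\kappa)$ if $\kappa>-1$. Products and powers of such sequences are again of this type.

\subsection{Pointwise LDP for the averaged algorithm \eqref{eq:aver}}
The hypotheses of \cite{Sla13} are as follows.
\begin{itemize}
\item[(L1)] $K$ is a bounded continuous probability density with mean zero and finite variance.
\item[(L2)] i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$, where $3/4<\alpha\le1$, and $n\gamma_n/\log\sum_{k\le n}\gamma_k\to\infty$.\\
ii) $h_n=cn^{-a}$, where $c>0$ and $1-\alpha<a<(4\alpha-3)/2$.\\
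iii) $q_n=c'n^{-q}$, where $c'>0$ and $q<\min\{1-2a,(1+a)/2\}$.
\item[(L3)] i) $g(s,y)$ is of class $C^2$ in $s$.\\
ii) As functions of $s$, the integrals $\int y^jg(s,y)dy$, $j=0,1,2$, are bounded and continuous at $x$, and the integrals $\int|y|^jg(s,y)dy$, $2\le j\le3$, are bounded.\\
iii) For $j=0,1$, the integral $\int|y|^j|\partial_sg(x,y)|dy$ is finite, and $\int y^j\partial_s^2g(s,y)dy$ is bounded in $s$ and continuous at $x$.
\item[(L4)] For each real $u$, $\int e^{uy}g(s,y)dy$ is bounded in $s$ and continuous at $x$.
\end{itemize}

\noindent\emph{Comment.} As in \cite{Mok09,Sla13}, (L3) is understood to allow differentiation under the integral sign. We use only two of its consequences: $g$ is continuous in $s$, and $f$ and $rf$ have bounded second derivatives. The latter serves only to bound the bias in the MDP.

\medskip
Our counterexamples with unbounded responses belong to the following class.
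\begin{itemize}
\item[(S)] $Y$ is symmetric and independent of $X$, $f>0$ everywhere, $K$ has compact support, $r_0(x)=0$, and $q_k=h_k\ge\gamma_k\|K\|_\infty$ for all $k$.
\end{itemize}

\begin{prop}[Failure of the announced LDP]\label{pr:fail}
Assume (L1)--(L4).
\begin{enumerate}
\item[(i)] If $Y$ is bounded, then $\rb_n(x)-r(x)$ does not satisfy the LDP with speed $nh_n$ and rate function $I_{a,q,x}$.
\item[(ii)] If (S) holds and $Y$ is unbounded, then $(nh_n)^{-1}\log\PP[\rb_n(x)\ge t]\to0$ for every $t>0$. Hence no LDP with speed $nh_n$ and a good rate function holds.
\end{enumerate}
\end{prop}

Up to a constant factor, \eqref{eq:oldI} is the rate function of the linear statistic on which the computations of \cite{Sla13} are carried out.

\begin{prop}[LDP for the linear statistic]\label{pr:lin}
Assume (L1)--(L4) and $q\le a$. Then
\[
T_n=\frac1{f(x)Q_n}\sum_{k=1}^n\frac{q_k}{h_k}K\Big(\frac{x-X_k}{h_k}\Big)(Y_k-r(x))
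\]
satisfies an LDP with speed $nh_n$ and good rate function $I_{a,q,x}/(1-q)$.
\end{prop}

For the estimator itself, we add the following hypothesis.
\begin{itemize}
\item[(L5)] $Y$ is bounded. Moreover, either $\{K>0\}$ has infinite Lebesgue measure, or $r_k(x)-r(x)\in D$ a.s.\ for all $k\ge0$.
\end{itemize}
The first alternative covers the Gaussian kernel. The second holds, for any kernel, if $Y-r(x)\in D$ a.s., $r_0(x)-r(x)\in D$ and $\gamma_k\|K\|_\infty\le h_k$ for all $k$.

\begin{theorem}[Pointwise LDP]\label{th:LDP}
Under (L1)--(L5), $\rb_n(x)-r(x)$ satisfies an LDP with speed $nh_n$ and the good rate function $I$ of \eqref{eq:I}.
\end{theorem}

We make no claim about the LDP for $\rb_n(x)$ in the cases left open by Proposition~\ref{pr:fail} and Theorem~\ref{th:LDP}.

\subsection{Pointwise MDP for the averaged algorithm \eqref{eq:aver}}
Assumptions (M1), (M3) and (M4) of \cite{Sla13} are (L1), (L3) and (L4). The other two are:
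\begin{itemize}
\item[(M2)] (L2) holds with the exact powers replaced by arbitrary sequences $(h_n)\in\mathcal{GS}(-a)$ and $(q_n)\in\mathcal{GS}(-q)$.
\item[(M5)] $v_n\to\infty$, $\nu_n:=nh_n/v_n^2\to\infty$ and $v_nh_n^2\to0$.
\end{itemize}
Let $m=m_n$ be the least integer with $mh_m\ge\nu_n$, and set, for large $n$,
\[
d_n=v_n\min_{m\le k\le n}\frac{q_n/h_n}{q_k/h_k}.
\]
Thus $d_n=v_n$ when $(q_k/h_k)$ is eventually nondecreasing, in particular when $q_k=h_k$ or $q<a$. Our additional hypothesis is:
\begin{itemize}
\item[(M6)] For every $\varepsilon>0$, $\nu_n^{-1}\log\big(n\PP[|Y|>\varepsilon d_n]\big)\to-\infty$.
\end{itemize}
We shall see that $d_n\to\infty$ in all cases, so (M6) holds whenever $Y$ is bounded.

\begin{theorem}[Pointwise MDP]\label{th:MDP}
Under (M1)--(M6), $v_n(\rb_n(x)-r(x))$ satisfies an LDP with speed $nh_n/v_n^2$ and the good rate function $J_{a,q,x}$ of \eqref{eq:J}.
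\end{theorem}

\begin{prop}[Necessity of the tail condition]\label{pr:nec}
Assume (M1)--(M5) and (S). If the conclusion of Theorem~\ref{th:MDP} holds, then so does (M6).
\end{prop}

\begin{example}\label{ex:gauss}
Let $X$ and $Y$ be independent standard normal variables, and take
\[
K(z)=(1-|z|)_+,\qquad r_0(x)=0,\qquad\gamma_n=n^{-9/10},\qquad h_n=q_n=n^{-1/4}.
\]
Then (L1)--(L4) and (S) hold, since $1/10<1/4<3/10$ and $1/4<\min\{1/2,5/8\}$. By Proposition~\ref{pr:fail}(ii), the LDP of \cite{Sla13} fails.

The sequence $v_n=n^\kappa$ satisfies (M5) for $0<\kappa<3/8$. Here $\nu_n=n^{3/4-2\kappa}$ and $\log(n\PP[|Y|>\varepsilon v_n])\sim-\varepsilon^2n^{2\kappa}/2$. So the MDP of \cite{Sla13} holds for $3/16<\kappa<3/8$ and fails for $0<\kappa\le3/16$.
\end{example}

\section{Proofs}

Subtracting the constant $r(x)$ from $Y$ and from $r_0(x)$, we assume that $r(x)=0$. We omit the argument $x$, so that $f$ stands for $f(x)$, and write
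\begin{gather*}
N=nh_n,\qquad\beta_k=\frac{\gamma_k}{h_k},\qquad\omega_k=\frac{q_k/h_k}{q_n/h_n},\\
K_k=K\Big(\frac{x-X_k}{h_k}\Big),\qquad U_k=K_k(Y_k-r_{k-1}).
\end{gather*}
The recursion reads $r_k=r_{k-1}+\beta_kU_k$. The symbol $\E_{k}$ denotes expectation given the first $k$ observations. The positive constants $c,C$ may change from line to line, and all $o$ and $O$ bounds are nonrandom.

Since $2a<4\alpha-3\le\alpha$ and $k\gamma_k\to\infty$,
\begin{equation}\label{eq:beta}
\beta_k=o(h_k),\qquad\frac1{k\beta_k}=o(h_k).
\end{equation}
By regular variation,
\begin{equation}\label{eq:sums}
Q_n\sim\frac{nq_n}{1-q},\qquad\sum_{k\le n}h_k\sim\frac N{1-a},\qquad\sum_{k\le n}\omega_k^2h_k\sim\frac N{1+a-2q}.
\end{equation}
After a fixed number of steps, $r_k$ is a convex combination of $r_{k-1}$ and $Y_k$. Therefore
\begin{equation}\label{eq:max}
\max_{k\le n}|r_k|\le C\big(1+\max_{k\le n}|Y_k|\big).
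\end{equation}

Fix $A>0$. By (L4), the continuity of $g(\cdot,y)$ and Scheff\'e's lemma, the integral $\int\cosh(Ay)|g(s,y)-g(x,y)|dy$ is bounded in $s$ and tends to $0$ as $s\to x$. The substitution $s=x-h_kz$ and dominated convergence then give
\begin{equation}\label{eq:ker}
\E\,F\Big(\frac{x-X_k}{h_k},Y_k\Big)=h_k\Big(\int_{\R^2}F(z,y)g(x,y)\,dz\,dy+o(1)\Big),
\end{equation}
uniformly over the Borel functions with $|F(z,y)|\le AK(z)e^{A|y|}$. By \eqref{eq:ker}, and by Taylor's formula for the function $rf$ together with (L1),
\begin{equation}\label{eq:bias}
f_k:=\E K_k/h_k\to f,\qquad\mu_k:=\E[K_kY_k]/h_k=O(h_k^2).
\end{equation}
The conditional law of $Y$ has a density and mean zero, so $0$ lies in the interior $D^\circ$ of $D$. The inequality $e^w-1\ge w+w_+^2/2$ yields
\begin{equation}\label{eq:coer}
H(p,t)\ge-ptf+c_tp^2\quad(p\in\R),\qquad\text{with $c_t>0$ for each }t\in D^\circ.
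\end{equation}

Under (M5), we call a sequence of events \emph{negligible} if $\nu_n^{-1}$ times the logarithm of its probability tends to $-\infty$. Each theorem rests on one of the next two lemmas.

\begin{lemma}[A pathwise cancellation]\label{le:path}
Assume (L1) and (L2), and let $Y$ be bounded. For every $p\in C^1(\R)$, almost surely,
\[
\max_{j\le n}\Big|\sum_{k=1}^jp(r_{k-1})U_k\Big|=o(N),
\]
with a nonrandom bound.
\end{lemma}

\begin{lemma}[Mean square of the iterates]\label{le:sq}
Assume (M1)--(M6), and put $S_n=\sum_{k=m+1}^n\omega_k^2h_kr_{k-1}^2$. Then $\{S_n>\delta N\}$ is negligible for every $\delta>0$.
\end{lemma}

We also use three standard results \cite[Theorems 2.3.6 and 4.2.13, Lemma 4.5.8]{Dem98}, the first two for an arbitrary speed $(\nu_n)$.
\begin{itemize}
\item (G\"artner--Ellis.) If $\nu_n^{-1}\log\E e^{u\nu_nZ_n}$ converges on $\R$ to a finite differentiable function, then $(Z_n)$ satisfies an LDP whose good rate function is the Legendre transform of the limit.
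\item (Exponential equivalence.) An LDP with good rate function passes from $(Z_n)$ to $(Z_n')$ if $\{|Z_n-Z_n'|>\delta\}$ is negligible for all $\delta>0$.
\item (Duality.) A lower semicontinuous convex function $\R\to[0,\infty]$, not identically infinite, is the Legendre transform of its Legendre transform.
\end{itemize}
The LDP is proved in Sections~\ref{s:path} and~\ref{s:LDP}, and the MDP in Sections~\ref{s:sq} and~\ref{s:MDP}. The counterexamples (Section~\ref{s:fail}) and Proposition~\ref{pr:lin} (Section~\ref{s:lin}) are independent of those four sections.

\subsection{Proof of Lemma~\ref{le:path}}\label{s:path}
By \eqref{eq:max}, $r_k$ and $U_k$ are uniformly bounded. If $V'=p$, Taylor's formula gives
\[
p(r_{k-1})U_k=\frac{V(r_k)-V(r_{k-1})}{\beta_k}+O(\beta_k).
\]
Sum by parts and use $|\beta_k^{-1}-\beta_{k-1}^{-1}|\le C/(k\beta_k)$. Each partial sum is then bounded in absolute value by $C\sum_{k\le n}\big(1/(k\beta_k)+\beta_k\big)$, which is $o(N)$ by \eqref{eq:beta} and \eqref{eq:sums}.\qed

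\subsection{Proof of Theorem~\ref{th:LDP}}\label{s:LDP}
Since $Y$ is bounded, \eqref{eq:ker} shows that $D$ is compact. Let $D'\supset D$ be a compact interval containing all the $r_k$ a.s., with $D'=D$ if the Lebesgue measure $|\{K>0\}|$ is finite.

We have $0\le L\le f\,|\{K>0\}|$. Outside $D^\circ$ the second inequality is an equality, as one sees by letting $p\to\pm\infty$. So the supremum defining $L^*$ is the same over $D^\circ$, $D$ and $D'$. By \eqref{eq:coer}, $L$ is finite on $D^\circ$ and $L(0)=0$. Hence $L^*$ is continuous, and both $L^*(u)$ and $\Lambda(u)$ lie between $0$ and $\max_{t\in D}ut$. It follows that $I$ is a convex good rate function, infinite outside $D$, with $I(0)=0$.

Finally, $|r_k-r_{k-1}|\le C\beta_k$ and $\omega_k=(k/n)^{a-q}$, so that
\begin{equation}\label{eq:shift}
\rb_n=\frac{1-q}N\sum_{k=1}^n\omega_kh_kr_{k-1}+o(1).
\end{equation}

\medskip\noindent\textbf{Upper bound.}
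Fix $M,\varepsilon>0$ and put $\ell(t)=\max_{|\theta|\le M}\{\theta t-L^*(\theta)\}$. This function is continuous, and $0\le\ell\le L$ on $D'$. Near each point of $D'$, some constant $p$ therefore satisfies $H(p,t)<\varepsilon-\ell(t)$. As $H$ is convex in $p$, a smooth partition of unity gives a smooth function $p$ with
\[
H(p(t),t)\le\varepsilon-\ell(t),\qquad t\in D'.
\]
By \eqref{eq:ker}, $\log\E_{k-1}e^{p(r_{k-1})U_k}\le h_k(\varepsilon-\ell(r_{k-1})+o(1))$. The product
\[
\prod_{k\le n}\frac{e^{p(r_{k-1})U_k}}{\E_{k-1}e^{p(r_{k-1})U_k}}
\]
has mean one, and its numerator is $e^{o(N)}$ by Lemma~\ref{le:path}. Thus
\begin{equation}\label{eq:occ}
\E\exp\Big(\sum_{k\le n}h_k\ell(r_{k-1})\Big)\le\exp\Big(\frac{\varepsilon N}{1-a}+o(N)\Big).
\end{equation}

For all real $\theta$ and all $t\in D'$,
\[
\theta t\le L^*(\theta)+\ell(t)+C\theta^2/M .
\]
For $|\theta|\le M$ this follows from the definition of $\ell$. For $|\theta|>M$ the last term suffices, with $C=\max_{D'}|t|$. Apply this with $\theta=(1-q)\omega_ku$ and $t=r_{k-1}$, multiply by $h_k$, and sum. The Riemann sums $N^{-1}\sum_kh_kL^*((1-q)\omega_ku)$ tend to $\Lambda(u)$, because the integrand in \eqref{eq:I} is continuous on $(0,1]$ and is $O(s^{-q})$. By \eqref{eq:sums}, \eqref{eq:shift} and \eqref{eq:occ}, letting $n\to\infty$ and then $\varepsilon\to0$, $M\to\infty$,
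\[
\limsup_nN^{-1}\log\E e^{uN\rb_n}\le\Lambda(u).
\]
Markov's inequality now gives $\limsup N^{-1}\log\PP[\pm\rb_n\ge t]\le-I(\pm t)$ for $t\ge0$. A closed set is covered by at most two such half-lines with endpoints in the set, which proves the upper bound.

\medskip\noindent\textbf{Lower bound.}
For a step function $\phi:[0,1]\to D^\circ$ with finitely many steps, put
\[
\mathcal A(\phi)=(1-q)\int_0^1s^{-q}\phi(s)\,ds,\qquad\mathcal B(\phi)=\int_0^1s^{-a}L(\phi(s))\,ds .
\]
By \eqref{eq:coer}, $H(\cdot,t)$ has a minimizer $p_t$ for each $t\in D^\circ$. It satisfies $H(p_t,t)=-L(t)$ and $\partial_pH(p_t,t)=0$. Let $t_k=\phi(k/n)$ and $\eta_k=K_k(Y_k-t_k)$, and define $\widetilde\PP$ by the density
\[
\mathcal Z_n=\prod_{k\le n}\frac{\exp(p_{t_k}\eta_k)}{\E\exp(p_{t_k}\eta_k)} .
\]
The observations remain independent under $\widetilde\PP$. By \eqref{eq:ker}, as $k\to\infty$ and uniformly in $n\ge k$,
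\begin{gather*}
\log\E\exp(p_{t_k}\eta_k)=-h_k(L(t_k)+o(1)),\\
\widetilde\E\eta_k=o(h_k),\qquad\widetilde\E\eta_k^2=O(h_k),\qquad\widetilde\E K_k\ge ch_k .
\end{gather*}
Chebyshev's inequality shows that $N^{-1}\log\mathcal Z_n\to\mathcal B(\phi)$ in $\widetilde\PP$-probability.

Since $U_k=\eta_k+(t_k-r_{k-1})K_k$, we also have
\[
\widetilde\E\big[(t_k-r_{k-1})U_k\big]\ge ch_k\widetilde\E(t_k-r_{k-1})^2-o(h_k).
\]
Lemma~\ref{le:path}, applied on each step of $\phi$ with an affine $p$, shows that the left sides add up to $o(N)$. Hence $\sum_kh_k\widetilde\E(t_k-r_{k-1})^2=o(N)$. By \eqref{eq:shift}, \eqref{eq:sums} and the Cauchy--Schwarz inequality, $\rb_n\to\mathcal A(\phi)$ in $\widetilde\PP$-probability. As $\PP[\rb_n\in O]=\widetilde\E[\mathcal Z_n^{-1};\rb_n\in O]$, we obtain
\begin{equation}\label{eq:low}
\liminf_nN^{-1}\log\PP[\rb_n\in O]\ge-\mathcal B(\phi)\quad\text{for every open }O\ni\mathcal A(\phi).
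\end{equation}

It remains to optimize over $\phi$. Let $\mathcal C$ be the closure of the set of pairs $(\mathcal A(\phi),b)$ with $b\ge\mathcal B(\phi)$. If one alternates between two step functions on consecutive intervals of length $1/j$, then $(\mathcal A,\mathcal B)$ tends to the midpoint of its two values as $j\to\infty$. So $\mathcal C$ is convex, and it is the epigraph of a lower semicontinuous convex function $I_0\ge0$. The Legendre transform of $I_0$ at $u$ is
\[
\sup_\phi\int_0^1s^{-a}\big\{(1-q)s^{a-q}u\,\phi(s)-L(\phi(s))\big\}\,ds=\Lambda(u).
\]
To approach this supremum, take $\phi=0$ on a short interval $[0,\delta]$. On each cell of a fine partition of $(\delta,1]$, take a value that nearly maximizes the braces at one point of the cell. By duality, $I_0=I$. So if $I(t)<\infty$, there are step functions $\phi_j$ with $\mathcal A(\phi_j)\to t$ and $\limsup\mathcal B(\phi_j)\le I(t)$, and \eqref{eq:low} gives the lower bound.\qed

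\subsection{Proof of Lemma~\ref{le:sq}}\label{s:sq}
In this section and the next, unmarked sums and maxima run over $m<k\le n$. The definition of $m$ gives $m\to\infty$, $m=o(n)$ and $mh_m\sim\nu_n$.

As $1+a-2q>0$, there is $\kappa\in(0,1)$ with $2(a-q)+\kappa(1-a)>0$. The sequences $kh_k$ and $(q_k/h_k)^2(kh_k)^\kappa$ are then eventually increasing. For large $n$ and $m\le k\le n$, it follows that $\omega_k^2\le(N/(kh_k))^\kappa\le v_n^{2\kappa}$. Hence $d_n\ge v_n^{1-\kappa}\to\infty$; in particular, centering $Y$ does not affect (M6).

By a diagonal argument, (M6) remains true with $\varepsilon$ replaced by some $\varepsilon_n\to0$. In view of \eqref{eq:max}, there is a sequence $1\le b_n=o(d_n)$ such that
\[
G_n=\{|Y_k|\le b_n\text{ and }|r_k|\le b_n\text{ for }1\le k\le n\}
\]
has negligible complement. The relation $b_n=o(d_n)$ means that
\begin{equation}\label{eq:small}
\max_{m\le k\le n}\omega_kb_n/v_n\to0 .
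\end{equation}

For any adapted square integrable sequence $(\xi_k)$ and any $t$,
\begin{equation}\label{eq:fre}
\PP\Big[\max\xi_k\le1,\ \sum\big(\xi_k-\E_{k-1}[\xi_k+\xi_k^2]\big)\ge t\Big]\le e^{-t}.
\end{equation}
Indeed, $\prod(1+\xi_k+\xi_k^2)\exp(-\E_{k-1}[\xi_k+\xi_k^2])$ is positive with mean at most one, and $e^w\le1+w+w^2$ for $w\le1$.

Fix $\lambda>0$. We apply \eqref{eq:fre} to $\xi_k=\lambda\omega_k^2\Gamma_k/v_n^2$, where
\[
\Gamma_k=\frac{r_k^2-r_{k-1}^2}{\beta_k}=2r_{k-1}U_k+\beta_kU_k^2 .
\]
By \eqref{eq:ker} and \eqref{eq:bias},
\[
\E_{k-1}\Gamma_k=h_k\big(-2fr_{k-1}^2+o(1)(1+r_{k-1}^2)\big),\qquad
\E_{k-1}\Gamma_k^2\le Ch_k(1+r_{k-1}^2)^2 .
\]
On $G_n$ we have $|\Gamma_k|\le Cb_n^2$ and $1+r_{k-1}^2\le2b_n^2$. So \eqref{eq:small} and \eqref{eq:sums} give, on $G_n$, $\max|\xi_k|=o(1)$ and
\[
\sum\E_{k-1}[\xi_k+\xi_k^2]=\lambda v_n^{-2}\big(-2fS_n+o(1)(S_n+N)\big).
\]

Next put $c_k=\omega_k^2/\beta_k$. By \eqref{eq:beta}, $|c_k-c_{k-1}|\le Cc_k/k=o(\omega_k^2h_k)$. By \eqref{eq:beta} and \eqref{eq:small}, $c_mb_n^2\le C\omega_m^2b_n^2mh_m=o(N)$. Summation by parts gives, on $G_n$,
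\[
\sum\omega_k^2\Gamma_k=c_nr_n^2-c_mr_m^2-\sum(c_k-c_{k-1})r_{k-1}^2\ge-o(1)(S_n+N).
\]
On $G_n\cap\{S_n>\delta N\}$ and for large $n$, the sum in \eqref{eq:fre} is therefore at least $\lambda fS_n/v_n^2\ge\lambda f\delta\nu_n$. This event thus has probability at most $e^{-\lambda f\delta\nu_n}$, and $\lambda$ is arbitrary.\qed

\subsection{Proof of Theorem~\ref{th:MDP}}\label{s:MDP}
\textbf{An exact decomposition.}
Put $z_k=q_kr_k/\gamma_k$ and $\zeta_k=K_kY_k-r_{k-1}(K_k-\E K_k)$. The recursion becomes
\[
z_k=\rho_kz_{k-1}+\frac{q_k}{h_k}\zeta_k,\qquad
\rho_k=(1-\gamma_kf_k)\frac{q_k\gamma_{k-1}}{q_{k-1}\gamma_k}=1-(f+o(1))\gamma_k,
\]
where we used $1/k=o(\gamma_k)$. Solving it from time $m$, we get
\[
\sum_{k=m}^nq_kr_k=w_mz_m+\sum w_k\frac{q_k}{h_k}\zeta_k,\qquad
w_j=\sum_{k=j}^n\gamma_k\rho_{j+1}\cdots\rho_k .
\]
Since $\gamma_k=(1/f+o(1))(1-\rho_{k+1})$, the last sum telescopes:
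\[
w_j=(1/f+o(1))(1-\rho_{j+1}\cdots\rho_{n+1}),\qquad\text{uniformly for }m\le j\le n .
\]
So the $w_j$ are bounded. As $n\gamma_n\to\infty$, they tend to $1/f$ uniformly for $m\le j\le(1-\delta)n$, for each $\delta>0$. By \eqref{eq:sums}, the numbers $\tau_k=(nq_n/Q_n)w_k\omega_k$ then satisfy
\begin{equation}\label{eq:tau}
|\tau_k|\le C\omega_k,\qquad\frac1N\sum\tau_k^2h_k\to\frac{(1-q)^2}{f^2(1+a-2q)} .
\end{equation}
We have $v_n\rb_n=B_n+\Psi_n-R_n$, with
\begin{gather*}
B_n=\frac{v_n}{Q_n}\Big(\sum_{k<m}q_kr_k+w_mz_m\Big),\qquad
\Psi_n=\frac{v_n}N\sum\tau_kK_kY_k,\\
R_n=\frac{v_n}N\sum\tau_kr_{k-1}(K_k-\E K_k).
\end{gather*}

\medskip\noindent\textbf{The main term.}
Let $\sigma^2=f\operatorname{Var}[Y\mid X=x]\int K^2$. By Taylor's formula and \eqref{eq:ker}, as $\theta\to0$ and $k\to\infty$,
\[
\log\E e^{\theta K_kY_k}=\theta h_k\mu_k+\tfrac12\theta^2h_k(\sigma^2+o(1)).
\]
By \eqref{eq:small}, we may take $\theta=u\tau_k/v_n$. Independence gives
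\[
\nu_n^{-1}\log\E e^{u\nu_n\Psi_n}=\frac{uv_n}N\sum\tau_kh_k\mu_k+\frac{u^2(\sigma^2+o(1))}{2N}\sum\tau_k^2h_k .
\]
Since $q+2a<1$, the first term is $O\big(v_n\sum q_kh_k^2/(nq_n)\big)=O(v_nh_n^2)=o(1)$. By \eqref{eq:tau} and the G\"artner--Ellis theorem, $(\Psi_n)$ satisfies the LDP with speed $\nu_n$ and rate function $J_{a,q,x}$.

\medskip\noindent\textbf{The remainders.}
On $G_n$, by \eqref{eq:small},
\[
|B_n|\le Cv_nb_n\frac{mq_m}{nq_n}=Cv_nb_n\omega_m\frac{mh_m}N\le C\frac{b_n\omega_m}{v_n}\to0 .
\]
For $R_n$, fix $\lambda>0$ and apply \eqref{eq:fre} to the martingale differences $\xi_k=\pm\lambda\tau_kr_{k-1}(K_k-\E K_k)/v_n$. They add up to $\pm\lambda\nu_nR_n$ and are uniformly $o(1)$ on $G_n$. Moreover $\sum\E_{k-1}\xi_k^2\le C\lambda^2S_n/v_n^2$, where $C$ does not depend on $\lambda$. For large $n$, therefore,
\[
\PP\big[G_n,\ S_n\le N/\lambda^2,\ |R_n|>\delta\big]\le2e^{-(\lambda\delta-C)\nu_n}.
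\]
The events $G_n^c$ and $\{S_n>N/\lambda^2\}$ are negligible, the latter by Lemma~\ref{le:sq}. Since $\lambda$ is arbitrary, $\{|R_n|>\delta\}$ is negligible. Thus $(v_n\rb_n)$ and $(\Psi_n)$ are exponentially equivalent.\qed

\subsection{Proof of Propositions~\ref{pr:fail} and~\ref{pr:nec}}\label{s:fail}
By \eqref{eq:coer}, $\psi(u)\ge cu^2$, so $I_{a,q,x}$ is finite everywhere. If $Y$ is bounded, then \eqref{eq:max} gives an $M$ such that $\PP[\rb_n>M]=0$ for all $n$. The LDP lower bound fails on $(M,\infty)$, which proves Proposition~\ref{pr:fail}(i).

Assume now (M1)--(M4) and (S). We claim that there are constants $c_0,c,C>0$ such that, for all $n$ and all $0<t\le c_0y$,
\begin{equation}\label{eq:freeze}
\PP[\rb_n\ge t]\ge c\,\PP[Y\ge y]\,e^{-CNt/y}.
\end{equation}
Indeed, $\rb_n=\sum_{i\le n}W_iY_i$, where the $W_i$ depend only on the regressors and
\[
W_1=\frac{\beta_1K_1}{Q_n}\sum_{k=1}^nq_k\prod_{i=2}^k(1-\beta_iK_i).
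\]
All the factors here are nonnegative. Choose $c_0>0$ with $\PP[\beta_1K_1\ge c_0]>0$, and let $j\le n$ be the least index with $Q_j\ge tQ_n/(c_0y)$. On the event
\[
\Omega_j=\{\beta_1K_1\ge c_0,\ K_2=\dots=K_j=0\}
\]
we have $W_1\ge c_0Q_j/Q_n\ge t/y$.

The probability $\PP[K_k\ne0]$ is less than one and is $O(h_k)$, so $\PP[K_k=0]\ge e^{-Ch_k}$ for all $k$. As $q_k=h_k$ and $Q_j\le CNt/y+C$, we get $\PP[\Omega_j]\ge ce^{-CQ_j}\ge ce^{-CNt/y}$. Given the regressors, $\sum_{i\ge2}W_iY_i$ is symmetric and independent of $Y_1$. Hence $\PP[\rb_n\ge t]\ge\frac12\PP[\Omega_j]\PP[Y\ge y]$, which proves \eqref{eq:freeze}.

If $Y$ is unbounded, \eqref{eq:freeze} gives $\liminf N^{-1}\log\PP[\rb_n\ge t]\ge-Ct/y$ for all large $y$, so the limit is $0$. A rate function would have infimum $0$ on every half-line $[t,\infty)$, and its level sets could not be compact. This proves Proposition~\ref{pr:fail}(ii).

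Suppose finally that the MDP holds, and put $\pi_n=\PP[|Y|>\varepsilon v_n]$; recall that $d_n=v_n$ under (S). Apply \eqref{eq:freeze} with $t/v_n$ in place of $t$ and with $y=\varepsilon v_n$. This gives
\[
\limsup_n\nu_n^{-1}\log\pi_n\le Ct/\varepsilon-J_{a,q,x}(t)\qquad\text{for all }t>0.
\]
As $J_{a,q,x}$ is quadratic, $\nu_n^{-1}\log\pi_n\to-\infty$. By (M4) and independence, $Y$ has exponential moments of all orders, so $v_n^{-1}\log\pi_n\to-\infty$ as well. Since $\max\{\nu_n,v_n\}\ge N^{1/3}$, it follows that $\log n=o(|\log\pi_n|)$, and (M6) holds.\qed

\subsection{Proof of Proposition~\ref{pr:lin}}\label{s:lin}
We have $uNT_n=\sum_{k\le n}p_kK_kY_k$, where the numbers $p_k=u(nq_n/Q_n)(k/n)^{a-q}/f$ are bounded because $q\le a$. By independence and \eqref{eq:ker},
\[
\frac1N\log\E e^{uNT_n}=\frac1N\sum_{k\le n}h_k\big(H(p_k,0)+o(1)\big)\longrightarrow\frac{\psi((1-q)u)}{1-q}.
\]
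The limit is finite and differentiable by (L4), and its Legendre transform is $I_{a,q,x}/(1-q)$. The G\"artner--Ellis theorem applies.\qed

\begin{thebibliography}{99}

\bibitem{BZ22}
\uppercase{Budhiraja, A.---Zoubouloglou, P.}:
\textit{Large deviations for small noise diffusions over long time}, arXiv:2207.07282.

\bibitem{Dem98}
\uppercase{Dembo, A.---Zeitouni, O.}:
\textit{Large Deviations Techniques and Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{DV75}
\uppercase{Donsker, M. D.---Varadhan, S. R. S.}:
\textit{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math. {\bf 28} (1975), 1--47.

\bibitem{EL03}
\uppercase{Eichelsbacher, P.---L\"owe, M.}:
\textit{Moderate deviations for i.i.d.\ random variables}, ESAIM Probab. Stat. {\bf 7} (2003), 209--218.

\bibitem{Fre75}
\uppercase{Freedman, D. A.}:
\textit{On tail probabilities for martingales}, Ann. Probab. {\bf 3} (1975), 100--118.

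\bibitem{Ga73}
\uppercase{Galambos, J.---Seneta, E.}:
\textit{Regularly varying sequences}, Proc. Amer. Math. Soc. {\bf 41} (1973), 110--116.

\bibitem{KZ25}
\uppercase{Khodadadian, S.---Zubeldia, M.}:
\textit{A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging}, arXiv:2505.21796.

\bibitem{Lou99}
\uppercase{Louani, D.}:
\textit{Some large deviations limit theorems in conditional nonparametric statistics}, Statistics {\bf 33} (1999), 171--196.

\bibitem{Mok09}
\uppercase{Mokkadem, A.---Pelletier, M.---Slaoui, Y.}:
\textit{Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function}, ALEA Lat. Am. J. Probab. Math. Stat. {\bf 6} (2009), 63--114.

\bibitem{Mok08}
\uppercase{Mokkadem, A.---Pelletier, M.---Thiam, B.}:
\textit{Large and moderate deviations principles for kernel estimators of the multivariate regression}, Math. Methods Statist. {\bf 17} (2008); arXiv:math/0703341.

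\bibitem{PJ92}
\uppercase{Polyak, B. T.---Juditsky, A. B.}:
\textit{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim. {\bf 30} (1992), 838--855.

\bibitem{Rev77}
\uppercase{R\'ev\'esz, P.}:
\textit{How to apply the method of stochastic approximation in the non-parametric estimation of a regression function}, Math. Operationsforsch. Statist., Ser. Statistics {\bf 8} (1977), 119--126.

\bibitem{Sla13}
\uppercase{Slaoui, Y.}:
\textit{Large and moderate deviation principles for averaged stochastic approximation method for the estimation of a regression function}, arXiv:1304.7678 (2013). Its two theorems are cited here by the numbers of the sections, 2.1 and 2.2, in which they are stated.

\end{thebibliography}
\end{document}
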